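\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Certifiable Backpropagation Through Polynomial Optimization Problems Without Tight Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tight semidefinite programming (SDP) relaxation certifies the global solution of a polynomial optimization problem, and Holmes, D\"umbgen, and Barfoot showed that the certificate also yields the Jacobian of that solution. They left open what can be guaranteed when the relaxation is not tight. In this paper, we extend their theorem to certificates with a non-zero suboptimality gap $\eps$. A stationary point is the unique global minimizer whenever $\kappa^2L\eps<\gamma\mu$, where $\kappa$ bounds the curvature of the constraints and $\mu,\gamma,L$ are eigenvalue bounds on the dual matrix. The existing Jacobian formula then has an explicit error of order $\sqrt\eps$, and it becomes exact after a linear correction of the multipliers. Both the threshold and the error bound are sharp, including their constants. We also replace the constraint qualification by a necessary and sufficient condition, and we treat rounded solutions and randomly perturbed costs. Finally, we certify the gradient of a problem that has no sum-of-squares certificate of any degree, and on which differentiating the rounded SDP solution gives an error that persists as the gap vanishes.
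\end{abstract}

\section{Introduction}

Optimization layers let a learning pipeline use a model of its task. The forward pass solves a problem whose data come from earlier layers, and the backward pass differentiates the solution. When the problem is non-convex, the solver may return a spurious local minimum, and training then follows the derivative of the wrong point.

The SDPRLayer of Holmes, D\"umbgen, and Barfoot~\cite{sdpr} avoids this for quadratically constrained quadratic programs (QCQPs). Their main theorem~\cite[Thm.~4]{sdpr} gives the Jacobian of a certified solution, even in the presence of redundant constraints. It requires a positive semidefinite dual matrix that \emph{exactly} annihilates the solution. This excludes every non-tight relaxation, however small its gap, as well as the inexact dual solutions obtained by stopping a solver early. Those authors propose non-tight problems, and the relationship between the gap and the gradient error, as future work.

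In this paper, we address both questions. A small gap ordinarily shows only that a point is nearly optimal. We combine it with the quadratic structure of the constraints to show that the point is exactly optimal.

\subsection{Contributions}

Our main result, Theorem~\ref{thm:main}, contains \cite[Thm.~4]{sdpr} as the case $\eps=0$. Let $\mu$ and $L$ bound the eigenvalues of the quadratic part of the Lagrangian, and let $\gamma\in[\mu,L]$ bound them from below on the tangent space. Three thresholds arise:
\begin{center}
\begin{tabular}{ll}
\hline
$\kappa^2L\eps\le\mu^2$ & the relaxation is tight (the known regime, cf.~\cite{capt});\\
$\kappa^2L\eps<\gamma\mu$ & the stationary point is the unique global minimizer;\\
$\kappa^2L\eps<\gamma^2$ & the Jacobian has relative error at most $\kappa\sqrt{L\eps}/\gamma$ (fixed constraints).\\
\hline
\end{tabular}
\end{center}
None of them can be improved. The second exceeds the first by the factor $\gamma/\mu$, which is large when the dual matrix is nearly singular in a non-tangent direction. This is what happens as tightness is lost.

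We then show that the new test succeeds on an open neighbourhood of every instance of \cite[Thm.~4]{sdpr} with a unique SDP solution, whether or not the neighbouring instances are tight. For fixed constraints, we bound the gradient error at feasible points that are not stationary, and show that a random perturbation of the cost removes all hypotheses on $\mu$ and $\gamma$ from such a bound.

\subsection{Outline}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:background} collects background. Section~\ref{sec:theory} contains the results, and Section~\ref{sec:impl} explains how to use them in a layer. Section~\ref{sec:examples} proves sharpness and separates the new test from exact certificates. Section~\ref{sec:conclusion} states the limitations.

\section{Related Work}\label{sec:related}

\subsection{Certificates of Global Optimality}

Cifuentes, Agarwal, Parrilo, and Thomas~\cite{capt} give conditions and quantitative bounds under which a relaxation \emph{remains} tight. Our multiplier correction is their device; the difference is that the corrected matrix may be indefinite here. The recent certifier of Holmes, Goudar, and Barfoot~\cite{cpcert} is designed for rank-tight relaxations and accepts a complementarity residual below a chosen tolerance. Without tightness, the usual practice is to report a suboptimality bound~\cite{yang}.

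Confining the minimizer to a region and then proving uniqueness there is an established strategy. It underlies the verification method of Hartley and Seo~\cite{hartley} and the exclusion regions of Schichl, Mark\'ot, and Neumaier~\cite{schichl}. Our test is in the same spirit, but needs only one dual matrix and one inequality.

\subsection{Differentiable Optimization}

The closest work is~\cite{sdpr}, whose theorem has since been applied in~\cite{lee}. Conic layers~\cite{agrawal,dopt} differentiate the relaxation itself. Section~\ref{sec:cone} shows that this need not approximate the derivative of the original problem. Ehrhardt and Roberts~\cite{ehrhardt} give computable bounds on inexact gradients for strongly convex inner problems, where spurious minima do not occur.

\subsection{Geometry of Least Squares}

A dual matrix turns a QCQP into a least-squares problem on the feasible set, with squared residual $\eps$. Uniqueness for small residuals goes back to Federer's theory of reach~\cite{federer}; see also~\cite{chavent,shapiro}. The role of curvature in the derivative of a nearest point is described in~\cite{breiding}. The bound of Eftekhari and Wakin~\cite[Thm.~8]{eftekhari} on the reach of a linear image leads to the threshold $\mu^2$, which stays within the tight regime. Lemma~\ref{lem:plane} raises it to $\gamma\mu$.

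\section{Background}\label{sec:background}

\subsection{Notation}

Norms are Euclidean or spectral, $\|h\|_B^2=h^\top Bh$, and $\dagger$ denotes the pseudoinverse. The orthogonal projector onto a subspace $T$ is $\Pi_T$. We write ``$B\succeq\gamma$ on $T$'' if $v^\top Bv\ge\gamma\|v\|^2$ for all $v\in T$. Each $y\in\R^n$ has the homogenization $x=(1,y)$. We put $Eh=(0,h)$ and $A_0=\diag(1,0,\dots,0)$.

\subsection{Semidefinite Relaxations of Polynomial Optimization Problems}

Every polynomial optimization problem can be written as a QCQP,
\begin{equation}\label{eq:P}
\min_{y}\ f(y,\theta)=x^\top Q_\theta x\quad\text{s.t.}\quad g_i(y,\theta)=x^\top A_{\theta i}x=0,\quad i=1,\dots,m. \tag{P}
\end{equation}
We assume that the symmetric matrices $Q_\theta,A_{\theta i}$ are $C^1$ in $\theta\in\R^d$. The feasible set is $\Omega_\theta$. We omit $\theta$ when it equals the reference value $\bar\theta$. Shor's relaxation is
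\begin{equation}\label{eq:SDP}
\min_{X\succeq0}\ \langle Q_\theta,X\rangle\quad\text{s.t.}\quad\langle A_{\theta i},X\rangle=0\ \ (i=1,\dots,m),\quad\langle A_0,X\rangle=1. \tag{SDP}
\end{equation}
For multipliers $\lambda=(\lambda_0,\dots,\lambda_m)$, define
\[
H=Q_\theta+\lambda_0A_0+\sum_{i=1}^m\lambda_iA_{\theta i},\qquad \varphi_\lambda(y,\theta)=x^\top Hx,\qquad B=E^\top HE,\qquad r=E^\top Hx.
\]
On $\Omega_\theta$ we have $\varphi_\lambda=f+\lambda_0$. Hence $H\succeq0$ proves the lower bound $-\lambda_0$, and the \emph{gap} of a feasible point is $\eps=x^\top Hx$.

Let $G=G(y)$ have rows $x^\top A_iE$, let $T=\ker G$, and define the bilinear map $\cA(h,k)=(h^\top E^\top A_iEk)_{i=1}^m$. If $y$ and $y+h$ are feasible, then
\begin{gather}
f(y+h)-f(y)=2r^\top h+h^\top Bh,\label{eq:f}\\
2Gh+\cA(h,h)=0,\qquad G(y+h)=G+\cA(h,\cdot).\label{eq:g}
\end{gather}
A feasible point is \emph{stationary} if $r\perp T$, which does not depend on $\lambda$. We call $\lambda$ a Karush--Kuhn--Tucker (KKT) multiplier if $r=0$.

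\subsection{Implicit Differentiation With Redundant Constraints}

Fix a feasible $y$, and let $\mathcal I$ index a maximal independent set of rows of $G$. If $B$ is positive definite on $T$, there is a unique matrix $J=J(y,\lambda)$ with
\begin{equation}\label{eq:J}
\Pi_T(BJ+\partial_\theta r)=0,\qquad 2G_{\mathcal I}J+\partial_\theta g_{\mathcal I}=0,
\end{equation}
where the derivatives are taken at fixed $y$ and $\lambda$. This is the linear system solved by the pseudoinverse formula of~\cite{sdpr}, after the homogenizing coordinate and the multiplier differentials are eliminated. It makes sense even if $r\ne0$.

For an orthonormal basis $Z$ of $T$, put $W=W(y,\lambda)=Z(Z^\top BZ)^{-1}Z^\top$. We say that the constraints are \emph{fixed} if they do not depend on $\theta$. In that case
\begin{equation}\label{eq:fixed}
J=-WC(y),\qquad C(y)=\partial_\theta(E^\top Q_\theta x).
\end{equation}

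\begin{definition}[Regular Point]
A feasible $y$ is \emph{regular} if $g_{\mathcal I}=0$ implies $g=0$ in a neighbourhood of $(y,\bar\theta)$.
\end{definition}

For fixed constraints, this is the Abadie constraint qualification (ACQ): near $y$, the set $\Omega$ is a manifold of dimension $\dim T$. In general, it is the property that \cite{sdpr} deduces from the ACQ and smoothness of $\theta\mapsto\Omega_\theta$. Thus \cite[Thm.~4]{sdpr} says that if $y$ is regular, $H\succeq0$, $Hx=0$, and $B$ is positive definite on $T$, then $y$ is globally optimal and has Jacobian $J(y,\lambda)$. We record its local part, with a short proof.

\begin{lemma}[Local Branch]\label{lem:branch}
Let $\hat y$ be regular, with a KKT multiplier $\lambda^*$ for which $B(\lambda^*)$ is positive definite on $T$. There is a neighbourhood of $\hat y$ in which, for $\theta$ near $\bar\theta$, Problem~\eqref{eq:P} has exactly one local minimizer $y(\theta)$. It is regular and $C^1$ in $\theta$, with $y(\bar\theta)=\hat y$ and Jacobian $J(\hat y,\lambda^*)$ at $\bar\theta$.
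\end{lemma}
\begin{IEEEproof}
Locally, the problem is to minimize $\varphi_{\lambda^*}$ subject to $g_{\mathcal I}=0$. At $\hat y$, this problem has independent constraint gradients, zero multipliers, and a Hessian that is positive definite on $T$. The classical sensitivity theorem~\cite{fiacco} gives a locally unique $C^1$ branch of KKT pairs, consisting of strict local minimizers. Differentiating the KKT equations gives~\eqref{eq:J}. Any nearby local minimizer has the small multiplier $-(G_{\mathcal I}^\top)^\dagger r$, so it lies on the branch. Finally, the remaining constraints vanish on the manifold $g_{\mathcal I}=0$, so $G$ keeps rank $|\mathcal I|$ there and $y(\theta)$ is regular.
\end{IEEEproof}

\section{Differentiation With a Non-Zero Gap}\label{sec:theory}

We first introduce the constants in the test and prove the inequality on which it rests. The main theorem and its extensions follow.

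\subsection{Gap Certificates}

\begin{definition}[Curvature Bound]
A number $\kappa>0$ is a \emph{curvature bound} at a feasible point if some linear map $\Gamma:\R^m\to T^\perp$ satisfies
\[
\Gamma G=I-\Pi_T,\qquad \|\Gamma\cA(h,k)\|\le\kappa\|h\|\|k\|\quad\text{for all }h,k.
\]
We also put $\kappa'=\max_{\|\xi\|=1}\|\Gamma\,\partial_\theta G[\xi]\|$, which is zero for fixed constraints.
\end{definition}

One can always take $\Gamma=G^\dagger$ and bound $\kappa$ by the norm of the $n\times n^2$ matrix of $\Gamma\cA$. For a rotation matrix $R$, the constraint $R^\top R=I$ and the map $\Gamma S=RS$ give $\kappa=1$. The same value serves for any number of rotations and free translations.

Although $\kappa$ is computed at one point $y$, it controls the whole feasible set. By~\eqref{eq:g}, every feasible $y+h$ satisfies
\begin{equation}\label{eq:reach}
\dist(h,T)\le\tfrac{\kappa}{2}\|h\|^2,\qquad \dist(v,T)\le\kappa\|h\|\|v\|\quad\text{for }v\in\ker G(y+h).
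\end{equation}

\begin{definition}[Gap Certificate]
A \emph{gap certificate} for a feasible $\hat y$ consists of multipliers $\lambda$, a curvature bound $\kappa$, and numbers $0\le\mu\le\gamma\le L$ with $\gamma>0$, such that
\[
H\succeq0,\qquad \mu I\preceq B\preceq LI,\qquad B\succeq\gamma\text{ on }T.
\]
With $\eps=\hat x^\top H\hat x$, its \emph{local and global ratios} are
\[
\eta=\frac{\kappa\sqrt{L\eps}}{\gamma},\qquad \chi=\frac{\kappa\sqrt{L\eps}}{\sqrt{\gamma\mu}},
\]
where $\chi=\infty$ if $\mu=0$. Note that $\eta\le\chi$.
\end{definition}

Whenever $H\succeq0$, the Cauchy--Schwarz inequality for $\hat x^\top HEk$ gives
\begin{equation}\label{eq:cs}
|r^\top k|\le\sqrt\eps\,\|k\|_B\quad\text{for all }k,\qquad\text{and so}\qquad\|r\|\le\sqrt{L\eps}.
\end{equation}

\begin{lemma}[Chord Inequality]\label{lem:plane}
Let $\hat y$ be stationary and have a gap certificate with $\mu>0$. Then every feasible $\hat y+h$ satisfies $2|r^\top h|\le\chi\|h\|_B^2$.
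\end{lemma}
\begin{IEEEproof}
Write $h=t+w$ with $t\in T$ and $w\perp T$. If $w=0$, then $r^\top h=0$. If $t=0$ and $w\neq0$, then \eqref{eq:reach} gives $2\le\kappa\|h\|$, and
\[
2|r^\top h|\le\kappa\|h\|\sqrt\eps\,\|h\|_B\le\kappa\sqrt{\eps/\mu}\,\|h\|_B^2\le\chi\|h\|_B^2.
\]
Otherwise, restrict $B$ to the plane with orthonormal basis $t/\|t\|,\,w/\|w\|$. Let its matrix there be $\left[\begin{smallmatrix}a&b\\b&c\end{smallmatrix}\right]$, with eigenvalues $\beta_1\le\beta_2$. Then $a\ge\gamma$, $\beta_1\ge\mu$, $\beta_2\le L$, and $\beta_1\|h\|^2\le\|h\|_B^2$. Put
\[
k=w-\frac{b\|w\|}{a\|t\|}\,t,\qquad\text{so that}\qquad \|k\|_B^2=\Big(c-\frac{b^2}{a}\Big)\|w\|^2=\frac{\beta_1\beta_2}{a}\|w\|^2.
\]
Since $r\perp T$, we have $r^\top h=r^\top k$. By \eqref{eq:cs} and \eqref{eq:reach},
\[
2|r^\top h|\le\kappa\|h\|^2\sqrt{\frac{\eps\beta_1\beta_2}{a}}=\kappa\sqrt{\frac{\eps\beta_2}{a\beta_1}}\;\beta_1\|h\|^2\le\chi\|h\|_B^2.
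\]
\end{IEEEproof}

\subsection{Differentiation via Gap Certificates}

We can now state the main theorem. It makes no assumption about the value or the rank of the solution of~\eqref{eq:SDP}.

\begin{theorem}[QCQP Jacobian Without Tightness]\label{thm:main}
Let $\hat y$ be stationary at $\bar\theta$ and have a gap certificate with $\eta<1$. Put $\lambda^*=\lambda-(0,\Gamma^\top r)$. Then $\lambda^*$ is a KKT multiplier and $B(\lambda^*)\succeq(1-\eta)\gamma$ on $T$, so $J^*=J(\hat y,\lambda^*)$ is defined. Moreover:
\begin{enumerate}
\item For every $\xi\in\R^d$,
\begin{equation}\label{eq:error}
\|(J(\hat y,\lambda)-J^*)\xi\|\le\eta\Big(\|J^*\xi\|+\frac{\kappa'}{\kappa}\|\xi\|\Big).
\end{equation}
\item If $\hat y$ is regular, it lies on a locally unique $C^1$ branch $y(\theta)$ of local minimizers, whose Jacobian at $\bar\theta$ is $J^*$.
\item If $\chi<1$, then $\hat y$ is the unique global minimizer, and
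\begin{equation}\label{eq:growth}
f(y)-f(\hat y)\ge(1-\chi)\|y-\hat y\|_B^2\qquad\text{for all }y\in\Omega.
\end{equation}
If $\hat y$ is also regular, then $y(\theta)$ is the unique global minimizer for all $\theta$ near $\bar\theta$.
\item Let $\chi<1$, with no regularity assumption. Global minimizers at $\bar\theta+\xi$ exist for all small $\xi$, and all of them equal $\hat y+J^*\xi+o(\|\xi\|)$, if and only if
\begin{equation}\label{eq:iff}
\dist(\hat y+J^*\xi,\ \Omega_{\bar\theta+\xi})=o(\|\xi\|).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $\nu=-\Gamma^\top r$. Since $r\perp T$, we have $r(\lambda^*)=r+G^\top\nu=\Pi_Tr=0$. Write $B^*=B(\lambda^*)=B+S$. Then $h^\top Sk=-r^\top\Gamma\cA(h,k)$, so \eqref{eq:cs} gives
\begin{equation}\label{eq:S}
\|S\|\le\kappa\sqrt{L\eps}.
\end{equation}
Hence $B^*\succeq(1-\eta)\gamma$ on $T$. Part~2 now follows from Lemma~\ref{lem:branch}.

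\emph{Part 1.} Let $v=J(\hat y,\lambda)\xi$, $v^*=J^*\xi$, and $\dot G=\partial_\theta G[\xi]$. Subtracting the two instances of \eqref{eq:J} shows that $v-v^*\in T$ and $B(v-v^*)-Sv^*-\dot G^\top\nu\perp T$. Therefore
\[
v-v^*=W\big(Sv^*-(\Gamma\dot G)^\top r\big).
\]
Now apply $\|W\|\le1/\gamma$, \eqref{eq:cs}, and \eqref{eq:S}.

\emph{Part 3.} Equation~\eqref{eq:f} and Lemma~\ref{lem:plane} give \eqref{eq:growth}. Uniqueness follows because $\mu>0$.

Suppose that there are points $z(\theta)\in\Omega_\theta$ with $z(\theta)\to\hat y$ as $\theta\to\bar\theta$. Near $\bar\theta$, the quadratic $\varphi_\lambda(\cdot,\theta)$ has bounded coefficients and $B\succeq\mu I/2$. It equals $f+\lambda_0$ on the closed set $\Omega_\theta$, so global minimizers exist and are uniformly bounded. Each of their limit points is feasible at $\bar\theta$ and has cost at most $f(\hat y)$. Thus all global minimizers converge to $\hat y$. If $\hat y$ is regular, take $z(\theta)=y(\theta)$ and use the uniqueness in Lemma~\ref{lem:branch}.

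\emph{Part 4.} Necessity of \eqref{eq:iff} is immediate. For sufficiency we compare second-order expansions, as is usual in perturbation analysis~\cite{bonnans}. By \eqref{eq:iff}, there is a feasible point $z=\hat y+v^*+o(\|\xi\|)$ at $\theta=\bar\theta+\xi$. By the preceding paragraph, global minimizers exist and have the form $\hat y+v^*+e$ with $e\to0$. Put $\rho=\|e\|+\|\xi\|$. Expanding $g_{\mathcal I}=0$ and using \eqref{eq:J} gives $G_{\mathcal I}e=o(\rho)$, so $\dist(e,T)=o(\rho)$. With $\dot r=\partial_\theta r(\hat y,\lambda^*)\xi$, we have
\[
\varphi_{\lambda^*}(\hat y+k,\theta)-\varphi_{\lambda^*}(\hat y,\theta)=k^\top B^*k+2\dot r^\top k+o(\|k\|^2+\|\xi\|^2).
\]
Comparing the minimizer with $z$ yields
\[
e^\top B^*e+2(B^*v^*+\dot r)^\top e\le o(\rho^2).
\]
The vector $B^*v^*+\dot r$ is $O(\|\xi\|)$ and orthogonal to $T$, so the second term is $o(\rho^2)$. The first term is at least $(1-\eta)\gamma\|e\|^2-o(\rho^2)$. Hence $e=o(\rho)$, that is, $e=o(\|\xi\|)$.
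\end{IEEEproof}

\begin{remark}[The Tight Case]
If $\eps=0$, then $\eta=0$ and $\lambda^*=\lambda$. Part~2 and weak duality then give \cite[Thm.~4]{sdpr}. Those hypotheses alone do not make the branch global: they hold for $\min\{\theta y:y^2=1\}$ at $\bar\theta=0$, where the minimizer jumps. If $\kappa^2L\eps\le\mu^2$, then \eqref{eq:S} gives $B^*\succeq0$, and adjusting $\lambda^*_0$ produces a certificate with zero gap. This is the first threshold in the introduction.
\end{remark}

\subsection{Crossing the Boundary of Tightness}

At a regular point, a zero-gap certificate of corank one makes tightness stable~\cite{capt}. With higher corank, an arbitrarily small training step can destroy tightness. Gap certificates survive such a step.

\begin{theorem}[Open Certified Region]\label{thm:open}
Let $\hat y$ be regular and have a gap certificate with $\eps=0$. Suppose that $\hat x\hat x^\top$ is the only solution of \eqref{eq:SDP} at $\bar\theta$. For every $\chi_0>0$, there is a single $\lambda$ that gives a gap certificate for $y(\theta)$ with $\chi<\chi_0$ at all $\theta$ near $\bar\theta$.
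\end{theorem}
\begin{IEEEproof}
Let $H_0,\gamma_0,L_0$ belong to the given certificate. The choice $\Gamma u=G_{\mathcal I}^\dagger u_{\mathcal I}$ is continuous along $y(\theta)$, so one curvature bound $\kappa$ serves for all $\theta$ near $\bar\theta$. Choose $\delta>0$ with $\kappa^2L_0\delta/\gamma_0<\chi_0^2$. Define $D\succeq0$ by $x^\top Dx=\|y-\hat y\|^2$.

We claim that there are real numbers $a,\nu_1,\dots,\nu_m$ with
\[
P:=aH_0+\textstyle\sum_i\nu_iA_i+\delta A_0\succ D.
\]
If not, separation from the open positive definite cone gives a non-zero $X\succeq0$ that is orthogonal to $H_0,A_1,\dots,A_m$ and has $\langle\delta A_0-D,X\rangle\le0$. If $\langle A_0,X\rangle=0$, then $\hat x\hat x^\top+X$ is a second solution of \eqref{eq:SDP}. Otherwise, a positive multiple of $X$ solves \eqref{eq:SDP} and so equals $\hat x\hat x^\top$. But $\langle\delta A_0-D,\hat x\hat x^\top\rangle=\delta>0$. This proves the claim.

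For small $s>0$, the dual matrix
\[
H_s=H_0+s\big(\textstyle\sum_i\nu_iA_i+\delta A_0\big)=(1-sa)H_0+sP
\]
is positive definite. It has $\eps=s\delta$ and admits the constants $\mu=s$, $\gamma=\gamma_0-O(s)$, and $L=L_0+O(s)$. Thus $\chi^2\to\kappa^2L_0\delta/\gamma_0$ as $s\to0$. Fix $s$ with $\chi<\chi_0$. With these multipliers, the dual matrix, the gap, and the tangent space vary continuously along $y(\theta)$, so the strict inequalities persist.
\end{IEEEproof}

\subsection{Rounded Solutions}

Rounding an SDP solution gives a feasible point that is usually not stationary. To handle it, we need to know how $W$ changes with the tangent space. The following lemma is proved in the Appendix.

\begin{lemma}[Change of Subspace]\label{lem:subspace}
Let $0\preceq B\preceq LI$ and $B\succeq\gamma$ on $T_1$, where $0<\gamma\le L$. Then
\begin{equation}\label{eq:cone}
\|v\|_B\ge\sqrt\gamma\,\|v\|-\sqrt L\,\dist(v,T_1)\qquad\text{for all }v.
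\end{equation}
Suppose also that $\dim T_2=\dim T_1$, that $\dist(v,T_1)\le\alpha\|v\|$ on $T_2$, and that $\omega=\alpha\sqrt{L/\gamma}\le2/7$. Then $B\succeq\gamma/1.96$ on $T_2$, and the matrices $W_i$ formed from $B$ and $T_i$ satisfy $\|W_1-W_2\|\le3.36\,\omega/\gamma$.
\end{lemma}

\begin{theorem}[Gradient Error at a Feasible Point]\label{thm:rounded}
Let the constraints be fixed, and let $\hat y$ be a regular feasible point that has a gap certificate with $\chi\le1/8$. For $\theta$ near $\bar\theta$, Problem~\eqref{eq:P} has a unique global minimizer, which is $C^1$ in $\theta$. Its value $y^*$ and Jacobian $J^*$ at $\bar\theta$ satisfy
\[
\|\hat y-y^*\|\le\frac{16}{7}\sqrt{\frac\eps\gamma},\qquad
\|J(\hat y,\lambda)-J^*\|\le\frac{15\,\eta\,\|C(\hat y)\|+6\,\ell\sqrt{\eps/\gamma}}{\gamma},
\]
where $\ell$ is the Lipschitz constant of the affine map $C$ in \eqref{eq:fixed}.
\end{theorem}
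\begin{IEEEproof}
We locate a minimizer, show that it is regular, and apply Theorem~\ref{thm:main} there.

Since $\mu>0$, a global minimizer $y^*=\hat y+h$ exists. Its gap is at most $\eps$, so $\|h\|_B=\|x^*-\hat x\|_H\le2\sqrt\eps$ and $\|h\|\le2\sqrt{\eps/\mu}$. By \eqref{eq:reach}, $\sqrt L\dist(h,T)\le\chi\sqrt\gamma\|h\|$. Then \eqref{eq:cone} gives $(1-\chi)\sqrt\gamma\|h\|\le2\sqrt\eps$, which is the first bound. In particular,
\[
\kappa\|h\|\le\omega:=\kappa\|h\|\sqrt{L/\gamma}\le\tfrac{16}{7}\eta\le\tfrac27.
\]

Put $\rho=1/(2\kappa)$. For $t\in T$ with $\|t\|<\rho$, consider $w\mapsto-\frac12\Gamma\cA(t+w,t+w)$ on the closed ball of radius $\rho$ in $T^\perp$. Its values have norm at most $\rho/2$, and its Lipschitz constant is at most $1/\sqrt2$. It therefore has a unique fixed point $w(t)$, which is analytic in $t$. By \eqref{eq:g}, every feasible point within distance $\rho$ of $\hat y$ has the form $\hat y+t+w(t)$. As $\hat y$ is regular, all small $t$ occur. Hence the analytic function $g(\hat y+t+w(t))$ vanishes for all $\|t\|<\rho$. It follows that $\Omega$ is a manifold of dimension $\dim T$ near $y^*$.

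Let $T^*=\ker G(y^*)$ and $K=\Gamma G(y^*)=I-\Pi_T+\Gamma\cA(h,\cdot)$. The matrix $K$ maps onto $T^\perp$, with $\|K^\dagger\|\le(1-\kappa\|h\|)^{-1}\le1.4$. The tangent space of $\Omega$ at $y^*$ lies in $T^*\subseteq\ker K$, and comparing dimensions shows that all three spaces agree. So $y^*$ is regular, hence stationary. The map $K^\dagger\Gamma$ gives the curvature bound $1.4\kappa$ at $y^*$.

By \eqref{eq:reach} and Lemma~\ref{lem:subspace}, the same $\lambda$ is a gap certificate at $y^*$ with $\gamma^*=\max\{\mu,\gamma/1.96\}$, and
\[
\|W(\hat y,\lambda)-W(y^*,\lambda)\|\le3.36\,\omega/\gamma\le7.68\,\eta/\gamma.
\]
The new ratios satisfy $\eta^*\le\chi^*\le1.96\chi\le0.245$ and $\eta^*\le2.744\eta$. Theorem~\ref{thm:main} gives uniqueness, smoothness, and $J^*=-W^*C(y^*)$, where $W^*=W(y^*,\lambda^*)$ has norm at most $1/((1-\eta^*)\gamma^*)\le2.6/\gamma$. With $S$ as in \eqref{eq:S}, computed at $y^*$,
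\begin{equation}\label{eq:resolvent}
W(y^*,\lambda)-W^*=W(y^*,\lambda)\,S\,W^*.
\end{equation}
This has norm at most $\eta^*\|W^*\|\le7.14\,\eta/\gamma$. Thus $\|W(\hat y,\lambda)-W^*\|\le15\eta/\gamma$. The second bound follows from \eqref{eq:fixed} and $2.6\cdot\frac{16}7<6$.
\end{IEEEproof}

\subsection{Randomly Perturbed Costs}

The gap cannot control the gradient error on every instance, since two distant minima can be nearly tied. We show that it does so on most instances. The proof of the next lemma, given in the Appendix, adapts the contact-set argument behind Jensen's lemma~\cite[Lemma~A.3]{cil}.

\begin{lemma}[Random Growth]\label{lem:random}
Let $\Omega\ne\emptyset$ be compact and lie in a ball of radius $R>0$. Let $c$ be uniform on the ball of radius $\sigma$ about the origin of $\R^n$, let $0<\delta<1$, and put $s=\sigma\delta/(2nR)$. With probability at least $1-\delta$, the cost $f_c(y)=f(y)+c^\top y$ has a minimizer $y^*$ with
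\begin{equation}\label{eq:random}
f_c(y)\ge f_c(y^*)+s\|y-y^*\|^2\qquad\text{for all }y\in\Omega.
\end{equation}
\end{lemma}

\begin{theorem}[Gradient Error From the Gap]\label{thm:random}
In the setting of Lemma~\ref{lem:random}, let the constraints be fixed. Suppose that every feasible point is regular, with $\dim T\ge1$ and curvature bound $\kappa$. With probability at least $1-\delta$, the following holds for the cost $f_c$. The global minimizer is unique and $C^1$ near $\bar\theta$, with Jacobian $-W^*C(y^*)$ at $\bar\theta$. For every feasible $\hat y$ and every $\lambda$ with
\[
H\succeq0,\qquad B\preceq LI,\qquad \zeta:=\frac{2nR\kappa\sqrt{L\eps}}{\sigma\delta}\le\frac15,
\]
the matrix $W(\hat y,\lambda)$ is defined, and
\[
\|\hat y-y^*\|\le\sqrt{\eps/s},\qquad\|W(\hat y,\lambda)-W^*\|\le6\zeta\|W^*\|.
\]
\end{theorem}
\begin{IEEEproof}
Assume \eqref{eq:random}. For any KKT multiplier at $y^*$, equation \eqref{eq:f} reads $f_c(y^*+h)-f_c(y^*)=h^\top B^*h$. Let $h\to0$ along the manifold. This shows that the restriction of $B^*$ to $T^*=\ker G(y^*)$ is independent of the multiplier, and that its least eigenvalue $1/\|W^*\|$ is at least $s$. Lemma~\ref{lem:branch} and compactness give the first assertion. The distance bound follows from $f_c(\hat y)-f_c(y^*)\le\eps$.

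The gap at $y^*$ is at most $\eps$, so correcting $\lambda$ at $y^*$ gives $\|S\|\le\zeta s$, as in \eqref{eq:S}. Hence $B\succeq\gamma:=(1-\zeta)/\|W^*\|$ on $T^*$. By \eqref{eq:resolvent}, $\|W(y^*,\lambda)-W^*\|\le1.25\,\zeta\|W^*\|$.

Put $\alpha=\kappa\|\hat y-y^*\|$. Then $\alpha\le\alpha\sqrt{L/\gamma}\le\zeta/\sqrt{1-\zeta}\le1.12\,\zeta<2/7$. Applying \eqref{eq:reach} at both points shows that their tangent spaces have equal dimension. Lemma~\ref{lem:subspace} now gives
\[
\|W(\hat y,\lambda)-W(y^*,\lambda)\|\le3.36\cdot1.12\cdot1.25\,\zeta\|W^*\|\le4.75\,\zeta\|W^*\|.
\]
Adding the two estimates completes the proof.
\end{IEEEproof}

\section{Implementation}\label{sec:impl}

\subsection{Forward Function}

The forward function finds a stationary point and a feasible dual matrix, then checks $\chi<1$ by computing eigenvalues. The dual matrix should not be chosen optimal. If $B\succ0$ at a dual optimum, the gradient of the dual function vanishes, so the minimizer of $\varphi_\lambda$ is feasible and the relaxation is tight. On a non-tight problem, one must therefore accept a larger gap to obtain $\mu>0$.

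This trade-off can be searched systematically. For a fixed ratio $L/\gamma$, the certificate conditions and $\kappa^2(L/\gamma)\eps<\mu$ are linear matrix inequalities in $(\lambda,\mu,\gamma)$, with blocks of order at most $n+1$. Trying the ratios $1,2,4,\dots$ finds a certificate whenever one with $\chi^2<1/2$ exists for the chosen $\kappa$.

\subsection{Backward Function}

The backward function replaces $\lambda$ by $\lambda^*$ and solves the same linear system as the SDPRLayer. With $\Gamma=G^\dagger$, the correction is one least-squares solve. If it is omitted, \eqref{eq:error} bounds the resulting error.

\section{Examples}\label{sec:examples}

\subsection{Sharpness of the Constants}

\begin{proposition}\label{prop:sharp}
Let $0<\mu\le\gamma\le L$ and $\kappa,\eps>0$ be arbitrary. Each of the following occurs at a regular stationary point that has a gap certificate with these constants.
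\begin{enumerate}
\item If $\chi>1$, the point is not a global minimizer. If $\chi=1$ and $\mu<\gamma$, it is not the only one.
\item If $\eta<1$, equality holds in \eqref{eq:error} with $J^*\ne0$, and a zero-gap certificate exists only if $\kappa^2L\eps\le\mu^2$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
In both examples, $\hat y=0$, $\lambda=0$, $\Gamma=G^\dagger$, and $T$ is spanned by $e_1$.

For Part~1, take the circle $\kappa\|y\|^2-2y_2=0$ in $\R^2$. Choose $B$ with eigenvalues $\mu,L$ and $B_{11}=\gamma$. Let $f=\|y-aB^{-1}e_2\|_B^2$, where $a=\sqrt{\eps\mu L/\gamma}$. The origin is stationary, with gap $a^2\gamma/(\mu L)=\eps$. Since $\kappa a=\chi\mu$, on the circle we have
\[
f(y)-f(0)=y^\top(B-\chi\mu I)y.
\]
Every line through the origin other than $T$ meets the circle again. Both claims follow.

For Part~2, take the constraints $\kappa(y_1^2+y_3^2)-2y_2=0$ and $2y_3=0$, with $\bar\theta=0$ and
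\[
f=\gamma y_1^2+L\big(y_2-\sqrt{\eps/L}\big)^2+\mu y_3^2-2\theta y_1.
\]
The KKT multipliers of the two constraints are unique and give $B^*=\diag(\gamma-\kappa\sqrt{L\eps},\,L,\,\mu-\kappa\sqrt{L\eps})$. Thus $J(0,0)=e_1/\gamma=(1-\eta)J^*$, and $B^*\succeq0$ requires $\kappa^2L\eps\le\mu^2$.
\end{IEEEproof}

In the second example, the origin ceases to be a local minimizer when $\eta>1$. All three thresholds in the introduction are therefore sharp.

\subsection{A Problem With No Sum-of-Squares Certificate}\label{sec:cone}

Let $y=(p,q,z,c)$ and $\theta=(\delta,\beta)$, and consider
\begin{gather*}
f=(p+c-1)^2+p^2+z^2-\delta q^2-2\beta z,\\
g_1=p^2+q^2+z^2-2pc,\qquad g_2=2q(p-c).
\end{gather*}
Write $\Delta_t=1+3t-t^2$, and let $e_p,e_q,e_z,e_c$ be the coordinate vectors.

\begin{proposition}\label{prop:cone}
Let $\beta=0$ and $0<\delta<1/60$.
\begin{enumerate}
\item Theorem~\ref{thm:main} certifies $\hat y=e_c$ as the unique global minimizer, with cost $0$ and Jacobian $J^*=[\,0\ \ e_z\,]$.
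\item Problem~\eqref{eq:SDP} has value $-\delta^2/\Delta_\delta$. If $f-b$ agrees on $\Omega$ with a sum of squares of polynomials of any degree, then $b\le-\delta^2/\Delta_\delta$.
\item With optimal dual multipliers, $\|J(\hat y,\lambda)-J^*\|=(1+o(1))\sqrt\eps$ as $\delta\to0$.
\item Round the SDP solution by dehomogenizing its leading eigenvector and taking the nearest feasible point. The derivative of the result with respect to $\delta$ tends to $-e_c$ as $\delta\to0$, although the true derivative is zero.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
At $\hat y$, the rows of $G$ are $-e_p^\top$ and $-e_q^\top$, so $\hat y$ is regular and $T$ is spanned by $e_z,e_c$. The constraint matrices have norms $(1+\sqrt5)/2$ and $\sqrt2$, so we may take $\kappa^2=5$. Since $\nabla f(\hat y)=0$, the KKT multipliers vanish, and \eqref{eq:fixed} gives the stated $J^*$.

For $\delta\le t\le1$, the quadratic part of $f+tg_1$ has the entries $t-\delta$ for $q$ and $1+t$ for $z$, and the block $\left[\begin{smallmatrix}2+t&1-t\\1-t&1\end{smallmatrix}\right]$ for $(p,c)$. This block has determinant $\Delta_t\ge1$ and eigenvalues in $[1/3,3]$. The minimum of $f+tg_1$ is $-t^2/\Delta_t$, attained at
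\[
y_t=(t,\,0,\,0,\,1+2t)/\Delta_t.
\]
Hence $\lambda=(t^2/\Delta_t,t,0)$ has $H\succeq0$ and gap $t^2/\Delta_t$. For $t=2\delta$ we may take $\mu=\delta$, $\gamma=1$, and $L=3$. Then $\chi^2\le60\delta<1$, which proves Part~1.

For $t=\delta$, the kernel of $H$ is spanned by $x_\delta=(1,y_\delta)$ and $Ee_q$. Exactly one feasible matrix has its image in this kernel, because $g_2$ excludes a cross term and $g_1$ fixes the remaining coefficient:
\[
X=x_\delta x_\delta^\top+\frac{\delta(2+3\delta)}{\Delta_\delta^2}\,(Ee_q)(Ee_q)^\top.
\]
By complementarity, $X$ is the unique solution of \eqref{eq:SDP}, and its value is $-\delta^2/\Delta_\delta$. These multipliers give $J(\hat y,\lambda)=J^*/(1+\delta)$, proving Part~3. The leading eigenvector of $X$ is $x_\delta$, and $dy_\delta/d\delta\to e_p-e_c$. Projection onto $\Omega$ is smooth near $\hat y$, with derivative $\Pi_T$ at $\hat y$. This proves Part~4.

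Finally, suppose that $f-b=\sum_j\sigma_j^2$ on $\Omega$. The set $\Omega$ is a union of lines through the origin, and on each of them every $\sigma_j$ has degree at most one. We may therefore replace the $\sigma_j$ by their affine parts. Then $F=f-b-\sum_j\sigma_j^2$ has degree at most two, and each of its homogeneous parts vanishes on
\[
\Omega=\{q=0,\ p^2+z^2=2pc\}\cup\{p=c,\ q^2+z^2=c^2\}.
\]
These two non-degenerate cones span their respective hyperplanes, so $F$ is a quadratic form. On $q=0$ it is a multiple of $g_1$. Subtracting that multiple leaves $q$ times a linear form that vanishes on the second cone, which is a multiple of $g_2$. Thus $b$ is a dual bound for \eqref{eq:SDP}, and Part~2 follows.
\end{IEEEproof}

No choice of redundant equations or additional monomials gives this problem the zero-gap certificate required by \cite[Thm.~4]{sdpr}, yet one $5\times5$ dual matrix certifies its solution and Jacobian. The feasible set is unbounded, so this is consistent with the finite convergence theorem of Nie~\cite{nie}.

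\section{Conclusion and Future Work}\label{sec:conclusion}

We have shown that certified gradients do not require a tight relaxation. A gap below a sharp, computable threshold proves exact global optimality, and the same certificate controls the error in the Jacobian.

The test is only sufficient, and it gives no conclusion when the gap is large. Theorems~\ref{thm:rounded} and~\ref{thm:random} assume fixed constraints, and all results assume exact feasibility. Our examples are analytic; how often the test succeeds on robotics data remains to be measured. Since $\chi$ depends on the scaling of the variables, choosing that scaling automatically is a natural next step.

\appendix

\subsection{Proof of Lemma~\ref{lem:subspace}}

It suffices to prove \eqref{eq:cone} for a unit vector $v$. If $v\perp T_1$, the right side is non-positive. Otherwise, the unit vector $u=\Pi_{T_1}v/\|\Pi_{T_1}v\|$ has a component of norm at most one along $v$, and a component of norm $\dist(v,T_1)$ orthogonal to $v$. Therefore $\sqrt\gamma\le\|u\|_B\le\|v\|_B+\sqrt L\dist(v,T_1)$.

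Since $1-\omega\ge1/1.4$, this gives $B\succeq\gamma_2:=\gamma/1.96$ on $T_2$. Put $\gamma_1=\gamma$. The matrix $W_iB$ is a projector onto $T_i$, and $W_iBW_i=W_i$ implies $\|W_iB\|\le\sqrt{L/\gamma_i}$. A projector $P\ne0,I$ satisfies $\|I-P\|=\|P\|$~\cite{szyld}. So in all cases $I-W_iB$ has norm at most $\sqrt{L/\gamma_i}$, and it vanishes on $T_i$. Equal dimensions imply that $\dist(v,T_2)\le\alpha\|v\|$ on $T_1$ as well. The identity
\[
W_1-W_2=\big((I-W_2B)W_1\big)^\top-(I-W_1B)W_2
\]
now gives
\[
\|W_1-W_2\|\le\frac{\alpha}{\gamma_1}\sqrt{\frac L{\gamma_2}}+\frac{\alpha}{\gamma_2}\sqrt{\frac L{\gamma_1}}=(1.4+1.96)\frac\omega\gamma.
\]

\subsection{Proof of Lemma~\ref{lem:random}}

Translate $\Omega$ so that $\|y\|\le R$ on it. Let $\mathcal G\subseteq\R^n$ be the set of $c$ for which \eqref{eq:random} holds. It is closed by compactness, and $y^*=y^*(c)$ is unique on it. Define $\Phi(c)=c+2sy^*(c)$ on $\mathcal G$.

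This map is onto $\R^n$. Indeed, if $y'$ minimizes $f_{c'}(y)-s\|y\|^2$ on $\Omega$, then $c=c'-2sy'$ satisfies \eqref{eq:random} with $y^*=y'$.

It is also $1$-Lipschitz. For $c_1,c_2\in\mathcal G$, put $u=c_1-c_2$ and $v=y^*(c_1)-y^*(c_2)$. Adding the two instances of \eqref{eq:random} gives $u^\top v\le-2s\|v\|^2$, so $\|u+2sv\|\le\|u\|$.

Since $\|\Phi(c)-c\|\le2sR$, the image of $\mathcal G\cap\{\|c\|\le\sigma\}$ contains the ball of radius $\sigma-2sR$. A $1$-Lipschitz map does not increase volume. The probability of $\mathcal G$ is therefore at least $(1-\delta/n)^n\ge1-\delta$.

\end{document}
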